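# The Reliability of Random Delaunay Networks Follows an Exact Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Delaunay networks serve as test instances for Monte Carlo estimators of small $st$-reliabilities. We ask how small these reliabilities are, and how many samples are needed to estimate them. With $n$ nodes and operating probability $p$, the reliability is $n^{-\frac43\ln\frac{1-p}{p}+o(1)}$ throughout the range of $p<1/2$ in which connection probabilities in the whole plane decay exponentially. For small $p$ the estimator of Zenklusen and Laumanns needs $n^{\beta(p)+o(1)}$ samples, where $\beta(p)=\frac43p^2+O(p^3)$ is given in closed form. For every $p>1/4$ it needs at least $\exp(n^{1/30})$ samples. Both exponents come from a recursive structure that the triangulation forms along the sides of the square.

## 1. Introduction

Approximation schemes for the mean of a $[0,1]$ random variable are often compared on data from an application. Jones [8], following Zenklusen and Laumanns [14], uses the $st$-reliability of randomly generated Delaunay networks. The cost of every scheme depends on the mean being estimated, yet it does not seem to have been asked what that mean is for these networks.

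The terminals are about $\sqrt n$ typical edge lengths apart, which suggests a reliability of order $\exp(-c\sqrt n)$. However, the convex hull supplies two paths with only $O(\ln n)$ edges. We show that each long hull edge carries a deep binary tree of detours. These detours change the exponent of the reliability, while the remainder of the network does not.

Section 2 states the problem and Section 3 reviews the existing estimator and related work. Section 4 describes the boundary of the triangulation, and Section 5 bounds the number of paths. We determine the reliability in Section 6 and the number of samples in Section 7. Section 8 compares the result with the experiments of [8].

## 2. Problem: Reliability of a Random Delaunay Network

Let $\mathcal X$ consist of $n$ independent uniform nodes in $Q=[0,L]^2$, where $L=\sqrt n$. Call a region *empty* if its interior contains no node. Two nodes form a Delaunay edge if they lie on the boundary of an empty disk. In that case one of the two half-disks having the edge as diameter is empty.

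Let $s,t$ be the two nodes farthest apart, and direct every edge to have nonnegative scalar product with $t-s$. Each edge independently operates with probability $p$ and fails with probability $q=1-p$. Let $K$ be the number of operating directed $st$-paths, and put
$$R=\mathbb P(K\ge1\mid\mathcal X),\qquad W=\mathbb E[K\mid\mathcal X]=\sum_{\gamma:s\to t}p^{\#\gamma},$$
where $\#\gamma$ is the number of edges of $\gamma$. Thus $R$ is the reliability.

The boundary of the convex hull consists of two directed $st$-paths, the *hull paths*. Let $m$ be the smaller of their numbers of edges.

We regard paths as polygonal curves, and call a path *monotone* if it strictly increases in some direction. Let $\Pi$ be a unit-rate Poisson process in the whole plane, whose Delaunay edges operate independently with probability $p$. Call $p$ *subcritical* if there are $c,C>0$ such that, for all $r\ge1$,
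$$\mathbb P\big(\text{an operating monotone path meets }B(0,1)\text{ and }\partial B(0,r)\big)\le C\exp(-cr).\tag{1}$$
Let $p_*$ be the supremum of the subcritical $p\le1/2$. We will prove that $p_*>0$. Simulations put even the undirected percolation threshold near $0.333$ [1], which suggests that $p_*$ is at least that large.

Throughout, $p$ is fixed, $n$ is large, and "whp" means with probability tending to one. Constants $c,C>0$ may change between occurrences and may depend on $p$. We write
$$\lambda=\ln n,\qquad \omega=\ln\ln n,\qquad H=2\lambda^3 .$$

## 3. An Existing Algorithm

Zenklusen and Laumanns [14] adapt the method of Karp and Luby [9]. Choose an $st$-path $\gamma$ with probability $p^{\#\gamma}/W$, force its edges to operate, sample the other edges, and return $Z=1/K$. This multiplies the probability of each operating state by $K/W$, so
$$\mu_Z=R/W.$$
In an acyclic network $W$ is easy to compute. It remains to estimate $\mu_Z$, for which they use the algorithm of Dagum, Karp, Luby and Ross (DKLR).

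**Theorem 1** ([4])**.** *Fix $\epsilon,\delta\in(0,1/4)$. DKLR estimates the mean of any $[0,1]$ variable to relative error $\epsilon$, with failure probability at most $\delta$, using an expected number of samples of order $\max\{\sigma_Z^2,\epsilon\mu_Z\}/\mu_Z^2$. Every scheme with this guarantee needs that order.*

Since $\sigma_Z^2\le\mu_Z$, the number $T$ of samples drawn by DKLR satisfies
$$\mathbb E[T\mid\mathcal X]=\Theta(W/R).\tag{2}$$
The scheme of [8] is aimed at the constant in (2).

A worst-case sample bound and experiments on Delaunay networks are given in [14]. Other algorithms now approximate reliability in polynomial time on all acyclic networks [6] and all directed networks [5]. We know of no earlier asymptotic formula for $R$ or $W$ on Delaunay networks.

Percolation and path counts on the whole-plane triangulation are studied in [11, 12], and boundary effects on navigation in [3]. The recursion $z\mapsto p+qz^2$ used below was solved for a deterministic hierarchical network by Boettcher, Singh and Ziff [2]. Our task is to show that such a network arises in the random triangulation and governs its reliability.

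## 4. A New Description of the Boundary

Let $\mathcal E$ be the event that

- no disk of radius $\lambda/100$ in $Q$ is empty;
- no $\lambda^2\times1$ rectangle in $Q$ with a long side on $\partial Q$ is empty;
- at most $5\lambda L$ nodes lie within $\lambda$ of $\partial Q$.

Union bounds over a grid and a Chernoff bound show that $\mathcal E$ holds whp. On $\mathcal E$ the terminals are within $\lambda$ of opposite corners, so $t-s$ is within $5^\circ$ of a diagonal. We name the sides so that $s$ is at the bottom left and $t$ at the top right.

### 4.1. The Hull

Call an edge $e$ *long* if its length $|e|$ is at least $\lambda$. Call a hull edge *regular* if $|e|\ge\exp(\omega^7)$.

We use two known results. The expected number of hull edges is $(8/3+o(1))\ln n$ [13]. For a unit-rate Poisson process in a quadrant, the number of hull edges with absolute slope in $[a,b]$ is $(1/3+o(1))\ln(b/a)$ in probability as $b/a\to\infty$ [7].

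**Lemma 1.** *The following hold whp.*

(a) *Each hull path has $(4/3+o(1))\ln n$ edges.*

(b) *The endpoints of every hull edge $e$ are within $\lambda|e|$ of a corner.*

(c) *At most $\omega^8$ hull edges are irregular.*

*Proof.* (a) Fix a small $\eta>0$. The corner square $U=[0,n^{1/2-\eta/4}]^2$ has area $o(n)$, so whp $\mathcal X$ can be coupled to agree there with the Poisson process in the quadrant.

A Poisson hull edge with absolute slope in $[n^{-1+\eta},1/2]$ lies on a line that cuts off an empty triangle. If that triangle leaves $U$, it contains a fixed triangle of area $n^{\eta/2}/2$, which whp is not empty. So whp all these edges are hull edges of $\mathcal X$.

The symmetries of $Q$ give eight disjoint families of this kind, four on each hull path. As $\eta$ is arbitrary, each path has at least $(4/3-o(1))\ln n$ edges. The expected total then gives the matching upper bound.

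(b) Describe a pair of points by their line and their positions $t_1,t_2$ on it. The Jacobian is $|t_1-t_2|$, and the probability of forming a hull edge depends only on the line. Hence hull edges shorter than $1/\lambda$ times their chord in $Q$ account for at most a fraction $3/\lambda^2$ of the expected total. Whp there are none. Every point of a chord is within one chord length of a corner, which gives (b).

(c) We may now assume that irregular edges have chords of length at most $M=\lambda\exp(\omega^7)$. On $\mathcal E$, such a chord cuts off an empty corner triangle. Let $S$ be its area and $v$ the logarithm of the ratio of its legs.

Integrating out $t_1,t_2$ turns the measure on unordered pairs into $(S/3)\,dS\,dv$. The longer leg has square $2S\exp|v|\le M^2$. The expected number of these edges at one corner is therefore at most
$$\iint_{|v|\le\ln(M^2/2S)}\frac S3\Big(1-\frac Sn\Big)^{n-2}dS\,dv=O(\ln M)=O(\omega^7).$$
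Apply Markov's inequality. □

### 4.2. Boundary Trees

A *cap* over an edge $ab$ is the part lying above $ab$ of a disk whose boundary passes through $a$ and $b$. Its *angle* is the angle between the arc and the chord.

**Lemma 2.** *Let $h\le\lambda$, and let $ab$ be a Delaunay edge of length at least $h$. Suppose that no disk of radius $h/100$ that lies in $Q$ and touches the midpoint of $ab$ is empty. Then $ab$ lies within $h/25$ of a unique side of $Q$. Viewing that side as the bottom:*

(a) *Every empty cap over $ab$ has angle less than $1/10$.*

(b) *The trapezoid between $ab$ and the bottom contains no other node.*

(c) *There is a Delaunay triangle $abc$ above $ab$, and the abscissa of $c$ is strictly between those of $a$ and $b$.*

*Proof.* Consider the two disks of radius $h/100$ tangent to $ab$ at its midpoint. One lies in an empty half-disk, so it cannot lie in $Q$. Thus the midpoint is within $h/50$ of a side, and both endpoints are within $h/25$ of it. The side is unique because $|ab|\ge h$.

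The upper tangent disk lies in $Q$ and so contains a node. Consequently an empty cap has height less than $h/50$ and angle less than $2\arctan(1/25)$. This proves (a).

By (a), an empty disk through $a,b$ has radius more than $5|ab|$, with its center far below the edge. It contains the feet of $a$ and $b$ in its interior, which proves (b).

There is a node above $ab$, so there is a triangle above it. Its apex lies on the arc of an empty cap. By (a) and the small slope of $ab$, this arc stays between the vertical lines through $a$ and $b$. □

We say that $ab$ lies *along* that side, and call $ac,cb$ its *children*. The children make an angle of less than $10^\circ$ with the side. So if Lemma 2 applies to a child, it gives the same side. The *shadow* of an edge is its projection onto the side. The shadows of the children partition that of the parent.

On $\mathcal E$, Lemma 2 applies to every long edge with $h=\lambda$. Starting from a long hull edge $e$ and repeatedly splitting long edges gives the *boundary tree* of $e$. Its long edges all point the same way along the side as $e$ does.

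**Lemma 3.** *Let $f$ be an edge of a boundary tree, possibly extended by applying Lemma 2 with a smaller $h$. Let $g$ be a Delaunay edge along the same side to which Lemma 2 applies. If the shadow of $g$ overlaps that of $f$ in an interval but is not contained in it, then $g$ is an ancestor of $f$.*

*Proof.* Some endpoint $w$ of $f$ projects into the interior of the shadow of $g$. By Lemma 2(b), $w$ lies above $g$. Since $g$ is inside the hull, it meets the vertical segment from $w$ down to the root edge.

This segment is covered by the triangles above the ancestors of $f$. By planarity $g$ is a side of one of them, so it is a tree edge. Shadows of tree edges are nested or have disjoint interiors, so $g$ is an ancestor of $f$. □

### 4.3. How an Edge Splits

Fix two node labels. Condition on their locations forming a long edge $e$ within $\lambda/25$ of the bottom, with every other node above its line. If an event has conditional probability $o(1/\lambda)$ uniformly for regular $e$, then whp it occurs at no regular hull edge. This follows by summing over labels and sides, since the expected number of hull edges is $O(\lambda)$.

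Fix a sequence of left and right choices, and explore the corresponding branch as follows. Grow a cap over the current edge until it meets a node, and pass to the chosen child. Stop when the current edge is not long. Abort if the angle reaches $1/10$, or if the current edge is long but not within $\lambda/25$ of the bottom. On $\mathcal E$ the exploration never aborts, and it follows the boundary tree.

At every stage the unrevealed nodes are independent and uniform in the unexplored region. By induction, the explored region over the current shadow is exactly the region below the last arc. Each new sweep therefore covers only unexplored area inside $Q$.

**Lemma 4.** *Condition on the past and on the next sweep meeting a node. For either child, the ratio $\xi$ of its length to its parent's satisfies*
$$u^2/2\le\mathbb P(\xi\le u)\le4u^2\quad(0\le u\le1),\qquad \mathbb E[1/\xi]\le4 .$$

*Proof.* Parametrize the new node $c$ by the cap angle $\theta$ and by $\varphi=\angle cab$. The area element is
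$$|ab|^2\,\frac{\sin\varphi\,\sin(\theta-\varphi)}{\sin^3\theta}\,d\varphi\,d\theta .$$
Given $\theta<1/10$, the density of $z=\varphi/\theta$ is therefore within a factor $1.01$ of the Beta$(2,2)$ density $6z(1-z)$. Also $|cb|/|ab|=\sin\varphi/\sin\theta$ lies in $[z,1.01z]$. The bounds follow, and the other child is symmetric. □

For a regular edge put $D(e)=\lfloor\frac1{10}\ln|e|\rfloor$.

**Corollary 1.** *Whp, the tree of every regular edge $e$ is complete to depth $D(e)$, and all its edges to that depth are longer than $|e|^{1/2}$.*

*Proof.* By Lemma 4 and Markov's inequality, a given branch reaches depth $j$ with length at most $|e|^{1/2}$ with probability at most $4^j|e|^{-1/2}$. The sum over all branches and all $j\le D(e)$ is at most $2\cdot8^{D(e)}|e|^{-1/2}\le2|e|^{-1/4}=o(1/\lambda)$. □

### 4.4. Paths Along the Boundary

Consider a complete tree of long edges of depth $j$. A directed path from the tail of its root to the head either uses the root, or crosses both subtrees in turn. Let $\tau_j$ be the probability that some such path operates, and $A_j$ the expected number that do. Then
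$$\tau_0=A_0=p,\qquad \tau_{j+1}=p+q\tau_j^2,\qquad A_{j+1}=p+A_j^2 .$$
The first sequence increases to $\tau$, and for $p\le1/4$ the second increases to $A$, where
$$\tau=\min\{1,p/q\},\qquad A=\frac{1-\sqrt{1-4p}}2 .$$

**Lemma 5.** *The following hold whp.*

(a) *If $p<1/2$, then $\ln R\ge m\ln\tau-O(\omega^8)$. If $p\ge1/2$, then $R=n^{-o(1)}$.*

(b) *If $p<1/4$, then $\ln W\ge m\ln A-O(\omega^8)$. If $p>1/4$, then $W\ge\exp(n^{0.034})$.*

*Proof.* Keep only the hull path with $m$ edges and the trees of its regular edges. Then
$$R\ge p^{\omega^8}\prod_{e\text{ regular}}\tau_{D(e)},\qquad W\ge p^{\omega^8}\prod_{e\text{ regular}}A_{D(e)} .$$
For $p<1/2$ we have $\tau-\tau_{j+1}\le2p(\tau-\tau_j)$. For $p<1/4$ we have $A-A_{j+1}\le2A(A-A_j)$, with $2A<1$. In these cases each factor is within $o(1/\lambda)$ of its limit. For $p\ge1/2$, use $\tau_j\to1$.

For $p>1/4$ we have $A_{j+1}-A_j\ge p-1/4$ and $A_{j+1}\ge A_j^2$. Hence $A_j\ge\exp(c2^j)$ for large $j$. Some edge of the hull path has length at least $L/(2\lambda)$, and for it $2^{D(e)}\ge n^{(\ln2)/20-o(1)}$. The other factors are at least $p$, and $(\ln 2)/20>0.034$. □

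For upper bounds we need to know where a path must go. A *gate* is a segment of length $H$ in $Q$, perpendicular to a side and starting on it, more than $H$ from both ends of that side. A path is *coastal* if it stays within $H$ of $\partial Q$.

The bottom and right sides form one *route*, and the left and top sides the other. The long edges of one hull path lie along the first route, and those of the other along the second.

**Lemma 6.** *On $\mathcal E$, a coastal $st$-path meets every gate of at least one route.*

*Proof.* The points of $Q$ within $H$ of $\partial Q$ form an annulus. Removing one gate from each route separates $s$ from $t$ in it. □

## 5. Counting Paths

We need a path count that remains valid next to $\partial Q$, where nodes have large degree. Let $d(u)$ be the distance from $u$ to $\partial Q$, and put $\psi=1+d^{-1/3}$. Call a path *admissible* if it is monotone in a direction within $5^\circ$ of a diagonal. Let $N_k(u)$ count the admissible Delaunay paths with $k$ edges that start at $u$.

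**Lemma 7.** *There is an absolute constant $C$ such that, for all $k\ge0$ and measurable $G\ge0$,*
$$\mathbb E\sum_{u\in\mathcal X}G(u)N_k(u)\le C^{k+1}\int_QG\,\psi^2 .$$

*Proof.* Fix $k+1$ locations. They have at most $(k+1)^2$ monotone orderings. Fix an admissible one, and choose one half-disk on each edge, in one of $2^k$ ways. Let $S$ be the area in $Q$ of the union of the chosen half-disks. The other nodes avoid this union with probability
$$(1-S/n)^{n-k-1}\le\exp(k+1-S).$$
We bound $S$ from below in two ways.

*Flat edges.* Call a path edge $ab$ *flat* if it is within $10^\circ$ of horizontal or vertical. Put
$$\rho(a,b)=\min\{|ab|/4,\ d((a+b)/2)\}.$$
Draw lines through the path's nodes perpendicular to its direction of monotonicity. A flat edge makes an angle of at most $60^\circ$ with that direction, so its slab has width at least $|ab|/2$.

The isosceles triangle with base $ab$ and height $\rho(a,b)$, on the chosen side, lies in the slab, in the half-disk and in $Q$. The slabs have disjoint interiors, so
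$$S\ge\tfrac12\sum_{ab\text{ flat}}|ab|\,\rho(a,b).\tag{3}$$

*Other edges.* If $ab$ is not flat, its midpoint is at least $\frac12|ab|\sin10^\circ$ from $\partial Q$. Its half-disk thus has area at least $c|ab|^2$ in $Q$. This remains true if we shrink the edge and its half-disk toward an endpoint.

On the $k+1$ locations, join the flat edges and all pairs at distance less than $r$. Let $N(r)$ be the number of components. If $N(r)>1$, every component contains an endpoint of a nonflat path edge of length at least $r$. Shrink that edge toward this endpoint to length $r/3$. The resulting half-disks are disjoint, so $N(r)\le CS/r^2$.

Complete the flat edges to a spanning tree by Kruskal's algorithm. For a large enough constant $r_0$, the added segments have total length
$$\ell=\int_0^\infty(N(r)-1)\,dr\le kr_0+CS/r_0\le Ck+S/2.\tag{4}$$
Put $\kappa(a,b)=\exp(-|ab|\rho(a,b)/4)$. Then (3) and (4) give
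$$\exp(-S)\le C^k\prod_{ab\text{ flat}}\kappa(a,b)\prod_{ab\text{ added}}\exp(-|ab|).\tag{5}$$

*Integration.* We claim that
$$\int_Q\exp(-|ab|/4)\,\psi(b)^2\,db\le C,\qquad\int_Q\kappa(a,b)\,\psi(b)\,db\le C\psi(a).\tag{6}$$
The first bound holds because $\psi^2$ has uniformly bounded integral over unit squares.

For the second, $\kappa(a,b)\le C\exp(-|ab|/4)$ unless $|ab|>4$ and the midpoint is within distance one of a side. Suppose its nearest side is the bottom. Then the heights satisfy $y_a+y_b<2$, and $\kappa(a,b)\le\exp(-|x_a-x_b|(y_a+y_b)/8)$. Integrating first over $x_b$ bounds this contribution by
$$C\int_0^\infty\frac{y^{-1/3}}{y_a+y}\,dy\le Cy_a^{-1/3}\le C\psi(a).$$

Now sum (5) over all labeled trees with edges marked flat or added, in which each vertex has at most two flat edges. There are at most $2^k(k+1)^{k-1}$ of them. Root each at the initial location $u$ and integrate from the leaves.

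By (6) and induction, a branch with $j$ vertices attached to $a$ contributes at most $C^j\psi(a)$ if attached by a flat edge, and at most $C^j$ otherwise. Indeed, a vertex attached by a flat edge has at most one flat child, and any vertex has at most two. The whole tree therefore contributes at most $C^k\psi(u)^2$.

Finally, divide by $k!$, since the other $k$ locations form an unordered set. The bound $(k+1)^{k+1}/k!\le C^{k+1}$ completes the proof. □

**Corollary 2.** $p_*>0$.

*Proof.* Apply the same argument to $\Pi$, treating no edge as flat. If a path starting at $u$ meets $B(0,1)$ and $\partial B(0,r)$, its spanning tree has length $\ell\ge\max\{r,|u|\}-1$. Hence
$$\exp(-\ell)\le C\exp(-r/4)\exp(-|u|/4)\exp(-\ell/2).$$
The expected number of such monotone paths with $k$ edges is thus at most $C^{k+1}\exp(-r/4)$. Multiplying by $p^k$ and summing proves (1) for $p<1/C$. □

## 6. The Reliability Exponent

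**Theorem 2.** *If $0<p<p_*$, then whp*
$$\ln R=m\ln\frac p{1-p}+O\big((\ln\ln n)^8\big),\qquad\text{and so}\qquad R=n^{-\frac43\ln\frac{1-p}p+o(1)}.$$

*Proof.* By Lemmas 1 and 5, only the upper bound remains. We show that each regular hull edge independently blocks its route with probability almost $1-\tau$.

**Step 1: Paths through the interior.** Let $\mathrm{Arm}(z,r)$ be the event that an operating directed path, all of whose edges meet $B(z,r)$, meets both $B(z,1)$ and $\partial B(z,r)$.

Suppose that $B(z,2r)\subset Q$, that $\mathcal X$ and $\Pi$ agree in this ball, and that it contains no empty disk of radius $r/10$. Then every empty disk meeting $B(z,r)$ has radius less than $r/10$. So every Delaunay edge of $\mathcal X$ meeting $B(z,r)$ lies in $B(z,2r)$ and is a Delaunay edge of $\Pi$. In this situation $\mathrm{Arm}(z,r)$ implies the event in (1), centered at $z$.

An operating $st$-path that is not coastal causes $\mathrm{Arm}(z,\lambda^2)$ at one of $O(n)$ lattice points with $d(z)\ge H-1$. Also, $\mathcal X$ has the law of $\Pi\cap Q$ conditioned on an event of probability at least $c/\sqrt n$. The probability of $\mathcal E$ together with such a path is therefore at most $Cn^{3/2}\exp(-c\lambda^2)$. By Markov's inequality, whp these paths contribute at most $\exp(-c\lambda^2)$ to $R$.

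**Step 2: Local barriers.** Put
$$\Lambda=\exp(\omega^2),\qquad h=\omega^3 .$$
Call an edge in the tree of a regular edge *terminal* if it is the first on its branch with length at most $\Lambda$.

For a long terminal edge $g$, remove $3H$ from each end of its shadow, and take the rectangle of height $2H$ on what remains. The *territory* of $g$ consists of its two children and all edges contained in this rectangle. Different territories are disjoint, and none contains a terminal edge or an ancestor of one.

Call $g$ *good* if there are a gate $\Gamma_g$ on its shadow and an event $B_g$, determined by the states of the edges in its territory, such that

- $\mathbb P(B_g\mid\mathcal X)\ge\frac12q^{301h^2}$;
- on $B_g$, every operating $st$-path that meets $\Gamma_g$ uses $g$ or an ancestor of $g$.

**Lemma 8.** *In the setting of Section 4.3, fix a branch of a regular edge. The probability that $\mathcal E$ holds and the terminal edge $g$ of this branch is not good is $O(\Lambda^{-1/4})$.*

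*Proof.* By Lemma 4, given the past and that the next length is the first at most $\Lambda$, that length is at most $\Lambda^{7/8}$ with probability at most $8\Lambda^{-1/4}$.

Split $g$, and then split its left child. This leaves three consecutive edges. Let $g'$ be the middle one. By Lemma 4, except with probability $O(\Lambda^{-1/4})$, all three have length at least $\Lambda^{5/8}$.

Extend the shadow of $g'$ by $H$ at each end, and let $V$ be the rectangle of height $2H$ on this interval. It lies inside the rectangle defining the territory of $g$. The only revealed nodes in $V$ are the endpoints of $g'$.

We may restrict to explorations with the following two properties, since $\mathcal E$ implies both.

- The explored part of $V$ has height at most $2$. Otherwise the convex empty region under one of the three arcs would contain a $\lambda^2\times1$ rectangle on the side.
- The total explored area and the number of revealed nodes are $O(\lambda L)$, since everything explored lies within $\lambda$ of $\partial Q$.

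The area of $V$ is $n^{o(1)}$. So, with failure probability $n^{-1/2+o(1)}$, we can couple the unrevealed nodes in $V$ to agree with $\Pi$ on the unexplored part of $V$. Except with a further probability $O(\Lambda^{-1})$, the following then hold.

1. No disk of radius $h/100$ in $V$ is empty.
2. Every axis-parallel $h\times h$ square in $V$ contains at most $5h^2$ nodes.
3. Given $\mathcal X$, with probability at least $1/2$ there is no $\mathrm{Arm}(z,h)$ at any lattice point within distance one of $\mathrm{shadow}(g')\times[3h,H]$.

Indeed, each disk in (1) contains a disk of radius $h/200$ above height $2$. Thus properties 1 and 2 fail with probability $O(\Lambda H)\exp(-ch^2)$. Given property 1, the comparison in Step 1 applies to the arms in property 3. By subcriticality and Markov's inequality, property 3 adds a failure probability of $O(\Lambda H)\exp(-ch)$.

We now construct the barrier. By property 1 and Lemma 2, we can continue the tree from $g'$ until its leaves are shorter than $h$. By property 2 it has at most $\Lambda^2$ leaves. Some leaf $f$ is therefore at most $2\log_2\Lambda=O(\omega^2)$ generations below $g'$. Let $\Gamma_g$ be the gate at the midpoint of the shadow of $f$, and let $\Gamma'$ be its part of height at most $3h$.

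Consider an edge of length at least $2h$ that meets $\Gamma'$. Lemma 2 applies to it, by $\mathcal E$ if it is long and by property 1 otherwise. Its shadow is longer than that of $f$, so by Lemma 3 it is an ancestor of $f$.

The shorter edges meeting $\Gamma'$ have both endpoints in a $4h\times5h$ rectangle. By property 2 and planarity there are at most $300h^2$ of them.

Let $B_g$ require that these shorter edges fail, that the $O(\omega^2)$ ancestors of $f$ which descend from $g$ fail, and that no arm in property 3 occurs. These are decreasing events, so Harris's inequality gives the required probability. On $B_g$, an operating $st$-path can meet $\Gamma_g$ only in $\Gamma'$, and only by using $g$ or one of its ancestors. □

Put $J=\lceil\omega^{3/2}\rceil$. By Corollary 1, terminal edges have depth greater than $D(e)>J$. For $g$ descending from an edge $f$ of depth $J$, let $j(g)$ be its depth minus $J$.

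Apply Lemma 8 to a uniformly random branch through $f$, and use Markov's inequality. Since $2^J\Lambda^{-1/4}=o(1/\lambda)$, whp every depth-$J$ edge $f$ of every regular tree satisfies
$$\sum_{g\text{ good, descending from }f}2^{-j(g)}\ge\frac12.\tag{7}$$

**Step 3: Reaching a barrier.** Fix such an $\mathcal X$. Call a tree edge $f$ *sealed* if, for some good descendant $g$, the event $B_g$ occurs and all edges on the branch from $f$ to $g$ fail, including both ends.

For $f$ at depth $J$, write $E_g$ for this event with a given $g$. We use the weighted second moment method of Lyons [10]. Set
$$X=\sum_g2^{-j(g)}\frac{\mathbb 1(E_g)}{\mathbb P(E_g)}.$$
By (7), $\mathbb E X\ge1/2$. If the branches to $g_1\ne g_2$ share $i+1$ edges, then disjointness of territories gives
$$\mathbb P(E_{g_1}\cap E_{g_2})=q^{-i-1}\,\mathbb P(E_{g_1})\,\mathbb P(E_{g_2}).$$
The weights $2^{-j(g_1)-j(g_2)}$ of all such pairs sum to at most $2^{-i}$. Therefore
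$$\mathbb E X^2\le\frac1q\sum_{i\ge0}(2q)^{-i}+(2q)^{-(D(e)-J)}\exp(Ch^2)\le C,$$
because $2q>1$, $D(e)\ge\omega^7/10-1$ and $h^2=\omega^6$. By Cauchy–Schwarz, $f$ is sealed with probability at least a constant $c_0$. We may take $0<c_0<1-\tau$.

An edge of depth less than $J$ is unsealed exactly when it operates or both children are unsealed. The three events involved are independent. So the root is unsealed with probability at most the $J$th iterate of $F(z)=p+qz^2$ at $1-c_0$. For $\tau\le z\le1-c_0$,
$$0\le F(z)-\tau=q(z+\tau)(z-\tau)\le(1-qc_0)(z-\tau).$$
The root is thus unsealed with probability at most $\tau+(1-qc_0)^J=\tau+o(1/\lambda)$.

Different hull edges are sealed independently. A sealed hull edge has a gate that no operating $st$-path meets. By Lemma 6, Lemma 1 and Step 1,
$$R\le\exp(-c\lambda^2)+2\big(\tau+o(1/\lambda)\big)^{m-\omega^8}.$$
This proves the theorem. □

## 7. The Number of Samples Needed

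**Theorem 3.** *There is an absolute $p_0>0$ such that, for $0<p<p_0$, whp*
$$\ln W=m\ln\frac{1-\sqrt{1-4p}}2+O\big((\ln\ln n)^{15}\big),$$
*and*
$$\mathbb E[T\mid\mathcal X]=n^{\beta(p)+o(1)},\qquad\beta(p)=\frac43\ln\frac{(1-p)(1-\sqrt{1-4p})}{2p}.$$
*For every $p>1/4$, whp $\mathbb E[T\mid\mathcal X]\ge\exp(n^{1/30})$. The lower bounds on the number of samples hold for every scheme covered by Theorem 1.*

*Proof.* The case $p>1/4$ follows from (2), Lemma 5 and $R\le1$. For small $p$, by (2), Theorem 2 and Lemma 5, it suffices to bound $W$ from above.

Let $\|u\|$ be the distance from $u$ to the nearest corner, and put
$$Y(u)=\sum_{k\ge0}p^{k/2}N_k(u)\ge1 .$$
Take $p_0\le\min\{p_*,\ C^{-2},\ \exp(-100)\}$, with $C$ from Lemma 7. That lemma gives $\mathbb E\sum_u(1+\|u\|)^{-3}Y(u)=O(1)$. Hence whp
$$Y(u)\le\lambda(1+\|u\|)^3\quad\text{for every node }u.\tag{8}$$

On $\mathcal E$ all directed paths are admissible. The $st$-paths with at least $\lambda^2$ edges therefore contribute at most $p^{\lambda^2/2}Y(s)\le\exp(-c\lambda^2)$ to $W$. Every other $st$-path is coastal, because each edge either is shorter than $\lambda$ or lies within $\lambda/25$ of a side.

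By Lemma 6, it suffices to fix a route and sum over the paths $\gamma$ that meet all its gates. Let $e$ be a regular edge on the corresponding hull path. Say that $\gamma$ *follows* $e$ if it has a subpath from the tail of $e$ to its head made of tree edges of depth at most $D(e)$. The possible subpaths have total weight $A_{D(e)}\le A$.

Place a gate at the midpoint of the shadow of each edge at depth $D(e)$, and call these the gates of $e$. By Corollary 1, all the gates so placed, over all $e$, are more than $\lambda$ apart. By Lemma 3, a long edge that meets a gate of $e$ has its shadow inside that of $e$. So no edge meets gates of two different hull edges. Moreover, an edge that meets two gates of $e$ is a common ancestor of the two corresponding tree edges.

Suppose that $\gamma$ does not follow $e$. Then some branch to an edge $f$ of depth $D(e)$ contains no edge of $\gamma$. Otherwise the first edges of $\gamma$ on all the branches would join into a subpath following $e$.

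Take the gate of $f$, and one gate from each of the $D(e)$ subtrees hanging off this branch. An edge meeting two of these gates would lie on the branch. So $\gamma$ uses at least $D(e)+1\ge\frac1{10}\ln|e|$ distinct edges to meet the gates of $e$.

Let $I$ be the set of edges on the hull path that are irregular or not followed. Delete from $\gamma$ its subpaths following the other hull edges. What remains is one directed path for each maximal run of consecutive edges of $I$, starting at the tail of that run. If $k$ edges remain, the preceding paragraph gives
$$p^k\le p^{k/2}\prod_{e\in I\text{ regular}}|e|^{(\ln p)/20}\le p^{k/2}\prod_{e\in I\text{ regular}}|e|^{-5}.$$

Write $u_e$ for the tail of $e$. Sum over the deleted subpaths, the remaining paths and the set $I$. Since $Y\ge1$, this route contributes at most
$$\prod_{e\text{ regular}}\big(A+|e|^{-5}Y(u_e)\big)\prod_{e\text{ irregular}}Y(u_e).$$
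By (8) and Lemma 1(b), $Y(u_e)\le|e|^4$ for regular $e$, and $Y(u_e)\le\exp(4\omega^7)$ for irregular $e$. Lemma 1(c) now gives
$$W\le\exp(-c\lambda^2)+2\big(A+\exp(-\omega^7)\big)^{m-\omega^8}\exp(4\omega^{15}),$$
as required. □

## 8. Empirical Comparison

The experiments in [8] allow an informal check, on which no proof depends. At $(\epsilon,\delta)=(0.1,0.01)$, Table 3 of [8] shows that DKLR draws about $3788/\mu_Z$ samples when the variance is small. Dividing the counts in its Table 4 by $3788$ therefore estimates $W/R$ for $n=100$.

Our leading term for this ratio is $(A/\tau)^m$. The value of $m$ is not reported in [8]. The hull of 100 uniform points has about twelve edges, and we use the fitted integer $m=5$.

| $p$ | DKLR samples in [8] | Implied $W/R$ | $(A/\tau)^5$ |
|---|---|---|---|
| 0.01 | 3792.8 | 1.001 | 1.001 |
| 0.05 | 3840.8 | 1.014 | 1.015 |
| 0.10 | 4055.8 | 1.071 | 1.074 |

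## 9. Conclusions

For $p<p_*$, the reliability of a random Delaunay network is determined, up to a factor $n^{o(1)}$, by the number of edges on its shorter hull path. Each of these edges acts as if it operated with probability $p/(1-p)$.

For small $p$, direct simulation needs $n^{\frac43\ln((1-p)/p)+o(1)}$ samples, whereas path sampling needs $n^{\beta(p)+o(1)}$ with $\beta(p)=\frac43p^2+O(p^3)$. In this range the test instances mainly measure performance on a series-parallel network along the boundary.

Our $p_0$ is very small, and we have not proved that $p_0$ or $p_*$ exceeds the values used in Section 8. By Lemma 5, the formula for $W$ cannot extend beyond $p=1/4$. Whether it holds for every $p<1/4$ remains open.
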